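# Serrated Windows and the Optimal Rate of Uniform Kernel Mode Estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A uniform kernel estimator of a mode in $\mathbb R^d$ is a position at which a given set, the window, covers the most observations. For densities with three derivatives a ball gives the rate $n^{-2/(d+7)}$, whereas the minimax rate is $n^{-2/(d+6)}$. We show that no convex window improves on the ball, but that a ball with a finely serrated boundary attains the minimax rate and has a normal limit. The exponent $2/(d+7)$ can be improved if and only if the VC dimension $V$ of the translates of the window is allowed to grow like a power of $n$. Under an envelope condition the optimal rate is $\max\{(n\sqrt V)^{-2/(d+7)},\,n^{-2/(d+6)}\}$, up to logarithmic factors.

**KEYWORDS:** Mode estimation, Uniform kernel, Cube root asymptotics, VC dimension, Minimax rate.

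## 1. INTRODUCTION

The mode estimator of Chernoff (1964) slides an interval along the line and stops where it covers the most observations. Kim and Pollard (1990) traced its cube root behavior to the sharp edge of the interval. Kim (1994) treated a shrinking ball in $\mathbb R^d$. With radius $h$ the random error has order $(nh^{d+1})^{-1/3}$ and the bias has order $h^2$, so the best rate is $n^{-2/(d+7)}$, and the limit is not normal.

Smooth kernels give normal limits (Parzen (1962), Mokkadem and Pelletier (2003)) and the rate $n^{-2/(d+6)}$, which is minimax for three derivatives (Tsybakov (1990)). Chacón (2020) surveys this contrast. Counting is known to be rate optimal when only quadratic decay at the mode is assumed (Arias-Castro, Qiao and Zheng (2021)), but the rate is then $n^{-1/(d+4)}$. We know of no earlier window whose best position converges faster than Kim's rate over a class with three derivatives.

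Kim remarks that the ball can be exchanged for another convex shape. In this paper we ask what is gained by exchanging it for an arbitrary set, which may change with $n$. One would expect no gain. Every indicator function has a sharp edge, a longer boundary adds noise, and in a related problem rougher noise slows the rate (McKeague and Sen (2010)). Nevertheless, a sufficiently rough boundary removes the cube root effect altogether.

Fix a constant $M$, large in terms of $d$. Let $\mathcal P$ be the class of densities $p\in C^3(\mathbb R^d)$ whose partial derivatives of orders $0$ to $3$ are bounded by $M$, and which have a mode $\theta_0$ such that

$$p(x)\le p(\theta_0)-M^{-1}\min(|x-\theta_0|^2,1)\quad\text{for all }x. \tag{1.1}$$

Let $\xi_1,\dots,\xi_n$ be independent with density $p\in\mathcal P$. A *window* is a nonempty bounded open set $K$. Write

$$K_\theta=\theta+K,\qquad N(\theta)=\#\{i:\xi_i\in K_\theta\},$$

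and let $V(K)$ be the VC dimension of $\{K_\theta:\theta\in\mathbb R^d\}$. Define $r_n(K)$ as the infimum of those $r$ for which, under each $p\in\mathcal P$, with probability at least $3/4$ all maximizers of $N$ lie within distance $r$ of $\theta_0$. We require all maximizers to be accurate because otherwise any estimator could be presented as a rule for breaking the ties of a very large window.

Put $\phi(y)=y_1/|y|$ if $d\ge2$, with $\phi(0)=0$, and $\phi(y)=y^2$ if $d=1$. The *serrated ball* with radius $h$, relative tooth length $w$ and frequency $\omega$ is

$$K=\{hy:\ |y|<1+wU(y)\},\qquad U(y)=2\operatorname{dist}(\omega\phi(y),\mathbb Z). \tag{1.2}$$

For $d\ge2$ it is symmetric, star-shaped and homeomorphic to a ball. For $d=1$ it is a finite union of intervals.

Section 2 shows that serrated balls attain every rate between $n^{-2/(d+7)}$ and $n^{-2/(d+6)}$. Section 3 gives a normal limit at the minimax rate. Section 4 proves that every window satisfies

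$$r_n(K)\ge c\,\big(nV(K)^2\log^2n\big)^{-2/(d+7)},$$

with sharper bounds for convex windows and under an envelope condition. Section 5 combines these results to find the optimal rate for each VC dimension under that condition. Without the condition we do not determine the exact power of $V$.

Representing a graded function by a fine binary pattern is the idea of dithering (Roberts (1962)). Our moment calculation follows the pattern of the random energy model of Derrida (1981). The lower bounds use a gap estimate in the spirit of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). It is also related to the Gaussian anti-concentration inequalities of Chernozhukov, Chetverikov and Kato (2015) and Belloni, Fang and Shen (2024). We need it for counts with arbitrarily high correlations, and prove it directly.

Throughout, $c$ and $C$ are positive constants depending only on $d$ and $M$, and $n$ is sufficiently large. We write $B(x,r)$ for a ball and use linear functional notation for integrals.

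## 2. RATE OF CONVERGENCE

We use two standard bounds. The first is the relative deviation inequality of Vapnik and Chervonenkis (Theorem 5.1 of Boucheron, Bousquet and Lugosi (2005)). Its Poisson form follows by conditioning on the total count and applying Bernstein's inequality to that count. For the second, see Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996).

**Maximal Inequalities 2.1.** (i) Let $X$ be the counting measure of $n$ independent identically distributed points, or a Poisson process of total intensity at most $n$, and let $\nu=\mathbb EX$. Let $\mathcal D$ be a class of sets of VC dimension at most $V$, where $V\ge1$, and put $L=CV\log n$. With probability at least $1-1/n$,

$$|X(D)-\nu(D)|\le\sqrt{L\nu(D)}+L\quad\text{for all }D\in\mathcal D. \tag{2.1}$$

In that case $\frac12\nu(D)-2L\le X(D)\le2\nu(D)+2L$.

(ii) For a VC subgraph class with envelope $\bar f$, the expectation of $\sup_f|\sum_i(f(\xi_i)-\mathbb Ef(\xi_i))|$ is at most $(n\mathbb E\bar f(\xi_1)^2)^{1/2}$ times a constant depending only on the VC index.

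We also use the bound of Goldberg and Jerrum (1995): if $K$ is a Boolean combination of $J\ge2$ polynomial inequalities of bounded degree, then $V(K)\le C\log J$. The serrated ball splits into $O(\omega)$ pieces on which $U$ is an affine function of $\phi$. Each piece has a semialgebraic description of bounded size and degree. Hence, for $\omega\ge2$,

$$V(K)\le C\ell,\qquad\text{where }\ell=d\log\omega. \tag{2.2}$$

A heuristic calculation explains our choice of parameters. The toothed shell holds about $W=nh^dw$ observations. A minute shift of $\theta$ redraws which of them fall inside a tooth, and every small neighborhood offers about $e^\ell$ nearly independent redraws. One such count fluctuates by $\sqrt W$, but the largest fluctuates by only $\sqrt{W/\ell}$. So, up to a constant, the local maxima of $N$ should follow the kernel estimate based on the local average of the window,

$$k(y)=\min\Big\{1,\Big(1-\frac{|y|-1}{w}\Big)_+\Big\}.$$

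This Lipschitz kernel locates the mode to within $h^2$ when $W\ge h^{-6}$. The trend over that distance is $nh^{d+4}$, and it must exceed $\sqrt{W/\ell}$. These requirements balance when $nh^{d+7}\sqrt\ell$ is of order one.

Accordingly, for $1\le v\le n^{1/(d+6)}$ we take

$$h=(nv)^{-1/(d+7)},\qquad w=hv,\qquad v^2\log^2n\le\ell\le v^2\log^3n. \tag{2.3}$$

Then $\omega$ eventually exceeds every fixed power of $n$, and

$$n^{-1/7}\le h\le w\le1,\qquad nh^dw=h^{-6},\qquad \ell\le h^{-2}\log^3n. \tag{2.4}$$

All estimates in this section are uniform in $p\in\mathcal P$ and in the parameters allowed by (2.3). The first lemma shows that two nearby translates act almost independently on one observation.

**Lemma 2.2 (Equidistribution).** Let $Y$ be uniform on a coordinate cube $Q$ of side $\rho\le1$ contained in $\{1/2\le|y|\le3\}$. Put

$$D(\tau)=\sup_{a,b\in[0,1]}\big|\mathbb P\{U(Y)>a,\ U(Y-\tau)>b\}-(1-a)(1-b)\big|.$$

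(i) Let $0<\delta,\zeta\le1$. If $d\ge2$, suppose $|y_1|,|y_2|\ge\delta$ on $Q$. Then $D(\tau)\le C\zeta$ whenever $\omega^{-1}(\rho\delta\zeta)^{-4}\le|\tau|\le(\delta\zeta)^2$.

(ii) If $\rho=n^{-6}$, then $D(\tau)\le Cn^{-4}$ whenever $n^{100}/\omega\le|\tau|\le n^{-30}$.

**Proof.** In (i) we may assume that $\zeta$ is small. The derivatives of $\phi$ up to order three are bounded near the annulus. On $Q$,

$$|\nabla\phi|\ge c\delta,\qquad|\nabla^2\phi\,\tau|\ge c\delta^2|\tau|. \tag{2.5}$$

This is clear for $d=1$. For $d\ge2$ write $\phi=\cos\alpha$, where $\alpha$ is the angle with the first axis, so that $|\nabla\phi|=\sin\alpha/|y|$. In polar coordinates $|y|^2\nabla^2\phi$ consists of the block

$$\begin{pmatrix}0&\sin\alpha\\ \sin\alpha&-\cos\alpha\end{pmatrix}$$

and $d-2$ diagonal entries $-\cos\alpha$. Both $\sin\alpha$ and $|\cos\alpha|$ are at least $\delta/3$, which gives (2.5).

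For integers with $0<\max(|j|,|j'|)\le1/\zeta$, let $\Psi(y)=\omega\{j\phi(y)+j'\phi(y-\tau)\}$. If $j+j'\ne0$, then

$$\nabla\Psi=\omega\{(j+j')\nabla\phi+O(\delta^2\zeta)\},\qquad\|\nabla^2\Psi\|\le C\omega/\zeta.$$

If $j+j'=0$, then

$$\nabla\Psi=\omega j\{\nabla^2\phi\,\tau+O(|\tau|^2)\},\qquad\|\nabla^2\Psi\|\le C\omega|j||\tau|.$$

In both cases $|\nabla\Psi|\ge c\omega\delta^2|\tau|$ and $\|\nabla^2\Psi\|\le C|\nabla\Psi|/(\delta^2\zeta)$ on $Q$. The divergence theorem, applied to $e^{2\pi i\Psi}\nabla\Psi/|\nabla\Psi|^2$, yields

$$|\mathbb Ee^{2\pi i\Psi(Y)}|\le\frac{C}{\omega\delta^2|\tau|}\Big(\frac1\rho+\frac1{\delta^2\zeta}\Big)\le C\zeta^3.$$

These are Fourier coefficients of the law of $(\omega\phi(Y),\omega\phi(Y-\tau))$ modulo one. By the Erdős–Turán–Koksma inequality (Drmota and Tichy (1997), Theorem 1.21), the probability of a product of arcs differs from its area by at most $C\zeta$ plus $C$ times the sum of the moduli of these $O(\zeta^{-2})$ coefficients. The condition $U>a$ describes an arc of length $1-a$, so (i) follows.

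For (ii), divide $Q$ into cubes of side $n^{-10}$. Part (i), with $\delta=n^{-10}$ and $\zeta=n^{-4}$, applies to all but a fraction $O(n^{-4})$ of them. ∎

We next define the smooth criterion. For $q\in[0,1]$ and $0<\lambda\le1$, put

$$\psi_\lambda(q)=\log\{1+q(e^\lambda-1)\},\qquad \iota_\lambda(q)=\lambda\,\partial_\lambda\psi_\lambda(q)-\psi_\lambda(q)=\int_0^\lambda\frac{s\,q(1-q)e^s}{\{1+q(e^s-1)\}^2}\,ds.$$

Thus $\iota_\lambda(q)\asymp\lambda^2q(1-q)$ and $|\iota_\lambda'(q)|\le C\lambda^2$. Let $\beta=130d+2$ and choose $\lambda$ so that

$$n\int\iota_\lambda\Big(k\Big(\frac{x-\theta_0}h\Big)\Big)p(x)\,dx=\ell-\beta\log n. \tag{2.6}$$

The left side is continuous in $\lambda$ and of order $\lambda^2h^{-6}$. So a solution exists, and $\lambda\asymp h^3\sqrt\ell\to0$. It depends on $p$, but is used only in the proofs. Define

$$k_\lambda=\lambda^{-1}\psi_\lambda\circ k,\qquad F(\theta)=\sum_{i=1}^nk_\lambda\Big(\frac{\xi_i-\theta}h\Big).$$

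The kernel $k_\lambda$ is radial and nonincreasing, with Lipschitz constant at most $C/w$. It equals $1$ for $|y|\le1$ and $0$ for $|y|\ge1+w$.

By (1.1) there is $\varepsilon_0>0$, depending only on $d$ and $M$, such that $p\ge1/(2M)$ and $\nabla^2p\le-I/M$ on $B(\theta_0,2\varepsilon_0)$. Let $T$ be the closed ball with center $\theta_0$ and radius $h^2\log n$.

**Lemma 2.3 (Smoothing).** With probability tending to one, every maximizer $\hat\theta$ of $N$ lies in $B(\theta_0,\varepsilon_0)$ and satisfies

$$F(\hat\theta)\ge\sup_TF-C\lambda^{-1}\log n.$$

**Proof.** *Step 1: localization.* We have $\mathbb EN(\theta)=n\operatorname{vol}(K)\{p(\theta)+O(h)\}$. By (2.2) and (2.4), $V(K)\log n=o(nh^d)$. So (2.1) gives $\sup|N-\mathbb EN|=o_p(nh^d)$, and the first assertion follows from (1.1). From now on $\theta\in B(\theta_0,\varepsilon_0)$.

*Step 2: conditioning.* Partition $\mathbb R^d$ into cubes of side $hn^{-6}$. Let $\bar\xi_i$ be the center of the cube containing $\xi_i$, and let $\bar{\mathbb P}$ denote probability given these centers. Under $\bar{\mathbb P}$ the observations are independent. Each one that can fall in $K_\theta$ has a law within $O(n^{-6})$, in total variation, of the uniform law on its cube. Put

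$$q_i(\theta)=k\Big(\frac{\bar\xi_i-\theta}h\Big),\qquad\bar F(\theta)=\lambda^{-1}\sum_i\psi_\lambda(q_i(\theta)).$$

The Lipschitz bound gives $|F-\bar F|\le1$.

With $y=(\xi_i-\theta)/h$, the event $\xi_i\in K_\theta$ means $U(y)>(|y|-1)/w$. The right side varies by $O(n^{-5})$ over the cube. For rescaled cubes not contained in $\{1/2\le|y|\le3\}$ the event is certain or impossible. Lemma 2.2(ii) therefore gives the following two facts.

(a) $\bar{\mathbb P}\{\xi_i\in K_\theta\}=q_i(\theta)+O(n^{-4})$. The same holds for the union of the $K_{\theta'}$ with $|\theta'-\theta|\le hn^{-6}/\omega$, because $U$ is $C\omega$-Lipschitz near the annulus.

(b) If $hn^{100}/\omega\le|\theta-\theta'|\le hn^{-30}$, the joint law of the indicators of $\xi_i\in K_\theta$ and $\xi_i\in K_{\theta'}$ is within $O(n^{-4})$ of that of two independent Bernoulli variables with mean $q_i(\theta)$.

*Step 3: an upper bound for $N$.* Cover $B(\theta_0,\varepsilon_0)$ by at most $n^Ce^\ell$ balls of radius $hn^{-6}/\omega$. For such a ball with center $\theta$, fact (a) gives

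$$\bar{\mathbb E}\exp(\lambda\sup N)\le\prod_i\{1+(q_i(\theta)+Cn^{-4})(e^\lambda-1)\}\le2e^{\lambda\bar F(\theta)},$$

where the supremum is over the ball. On each ball $F$ varies by at most $1$. By Markov's inequality and a union bound, with probability at least $1-1/n$,

$$N(\theta)\le F(\theta)+\lambda^{-1}(\ell+C\log n)\quad\text{on }B(\theta_0,\varepsilon_0). \tag{2.7}$$

*Step 4: a lower bound for $\max N$.* Let $I(\theta)=\sum_i\iota_\lambda(q_i(\theta))$. We first show that, with probability tending to one,

$$|I(\theta)-\ell+\beta\log n|\le1\quad\text{for all }\theta\in T. \tag{2.8}$$

Replacing each $\bar\xi_i$ by $\xi_i$ changes $I$ by $o(1)$. The function $\iota_\lambda\circ k$ is a signed mixture, of total weight $O(\lambda^2)$, of indicators of shells $\{s<|y|<1+w\}$ with $s\ge1$. Each shell has expected count $O(h^{-6})$, and shells have bounded VC dimension. By (2.1), the sum is uniformly within $C\lambda^2h^{-3}\sqrt{\log n}$ of its mean. Since $|\nabla p|\le Ch$ on $B(\theta_0,3h)$, the mean differs from (2.6) by at most $C\ell h^3\log n$ on $T$. Both errors tend to zero by (2.4), which proves (2.8).

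Fix centers for which (2.8) holds. Let $\tilde\theta$ maximize $\bar F$ over $T$, and write $q_i=q_i(\tilde\theta)$ and $\Lambda=\lambda\bar F(\tilde\theta)$. Let $\pi_j$ be the probability that a sum of independent Bernoulli$(q_i)$ variables equals $j$. The tilted law $\pi_je^{\lambda j-\Lambda}$ is again that of a sum of independent Bernoulli variables, with mean $(\Lambda+I(\tilde\theta))/\lambda$. Such a law has a mode $m$ within distance one of its mean (Darroch (1964)). Hence

$$\pi_m\ge\frac{e^{\Lambda-\lambda m}}{n+1}\ge c\,n^{\beta-1}\omega^{-d},\qquad m\ge\sup_TF+\lambda^{-1}(\ell-C\log n). \tag{2.9}$$

Let $\theta,\theta'$ belong to $B'=B(\tilde\theta,hn^{-30}/2)$, with $|\theta-\theta'|\ge hn^{100}/\omega$. Fact (b) holds with $q_i$ in place of $q_i(\theta)$. Multiply both laws in (b) by $e^{\lambda(b+b')}$, where $(b,b')\in\{0,1\}^2$. The resulting measures differ by $O(n^{-4})$, and the Bernoulli one has mass $e^{2\psi_\lambda(q_i)}\ge1$. Their products over $i$ therefore differ in total variation by at most $e^{2\Lambda}\{(1+Cn^{-4})^n-1\}$. By (2.9),

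$$\bar{\mathbb P}\{N(\theta)=N(\theta')=m\}=\pi_m^2+O(n^{-3})e^{2\Lambda-2\lambda m}=\pi_m^2\{1+O(n^{-1})\}.$$

In the same way, (a) gives $\bar{\mathbb P}\{N(\theta)=m\}=\pi_m\{1+O(n^{-1})\}$.

The pairs in $B'\times B'$ that are closer than $hn^{100}/\omega$ form a fraction at most $C(n^{130}/\omega)^d\le C\pi_m/n$. So the fraction of $B'$ on which $N=m$ has mean $\pi_m\{1+O(n^{-1})\}$ and second moment at most $\pi_m^2\{1+O(n^{-1})\}$. It is positive with conditional probability $1-O(n^{-1})$, and then $N(\hat\theta)\ge m$. Comparing (2.7) with (2.9) finishes the proof, since the terms $\ell/\lambda$ cancel. ∎

**Theorem 2.4 (Rate of convergence).** Let $K$ be the serrated ball with parameters (2.3). The largest distance from $\theta_0$ to a maximizer of $N$ is $O_p(h^2)$, uniformly over $\mathcal P$. In particular,

$$r_n(K)\le C(nv)^{-2/(d+7)},$$

and $v=n^{1/(d+6)}$ gives the minimax rate $n^{-2/(d+6)}$.

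**Proof.** By (2.3), $\lambda^{-1}\log n\le Ch^{-3}/v=Cnh^{d+4}$. By Lemma 2.3 it suffices to locate the points of $B(\theta_0,\varepsilon_0)$ at which

$$F(\theta)-F(\theta_0)\ge-Cnh^{d+4}. \tag{2.10}$$

We have $\mathbb EF=nh^dG$, where $G(\theta)=\int k_\lambda(y)p(\theta+hy)\,dy$. On this ball $\nabla^2G\le-cI$, and the symmetry of $k_\lambda$ gives $|\nabla G(\theta_0)|\le Ch^2$. Thus

$$\mathbb E\{F(\theta)-F(\theta_0)\}\le nh^d\big(Ch^2|\theta-\theta_0|-c|\theta-\theta_0|^2\big). \tag{2.11}$$

Since $k_\lambda$ is a mixture of indicators of balls, (2.1) gives $\sup|F-\mathbb EF|\le C\sqrt{nh^d\log n}$ with probability tending to one. This is $o(nh^{d+2})$, so (2.10) then fails whenever $|\theta-\theta_0|\ge h$.

For $u\le h$, consider the summands of $F(\theta)-F(\theta_0)$ with $|\theta-\theta_0|\le u$. They form a VC subgraph class of bounded index, because each is a fixed monotone function of $|x-\theta|^2$ minus a fixed function. They are bounded by $C\min\{1,u/(hw)\}$ and vanish outside a shell of volume $Ch^{d-1}(hw+u)$. Maximal Inequality 2.1(ii) bounds the expected supremum of the centered sum by

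$$C(nh^{d-2}/w)^{1/2}u=Cnh^{d+2}u.$$

Let $R$ be large and $j\ge1$. By (2.11), a solution of (2.10) with $2^{j-1}Rh^2<|\theta-\theta_0|\le\min(2^jRh^2,h)$ requires a centered sum of at least $c4^jR^2nh^{d+4}$. This has probability at most $C2^{-j}/R$. The sum over $j$ is at most $C/R$. ∎

For an ordinary ball of radius $h=n^{-1/(d+7)}$ the same proof applies with $F=N$. The expected supremum is at most $C(nh^{d-1}u)^{1/2}\le Cnh^{d+2}u$ for $u\ge h^2$. This recovers Kim's rate in the form $r_n\le Cn^{-2/(d+7)}$.

## 3. WEAK CONVERGENCE

In this section we take

$$h=n^{-1/(d+6)},\qquad w=1,\qquad d\log\omega=h^{-2}\log^3n, \tag{3.1}$$

so that $k(y)=\min\{1,(2-|y|)_+\}$. Put $k_0=\int k$, $k_1=\int(\partial_1k)^2$ and $k_2=\int y_1^2k$. Let $H=-\nabla^2p(\theta_0)$, and let $\Delta$ denote the Laplacian.

**Theorem 3.1 (Asymptotic normality).** Let $p\in\mathcal P$, and let $\hat\theta_n$ be any measurable maximizer of $N$ for the serrated ball (3.1). Then $n^{2/(d+6)}(\hat\theta_n-\theta_0)$ converges in distribution to the normal law with

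$$\text{mean }\ \frac{k_2}{2k_0}H^{-1}\nabla\Delta p(\theta_0)\qquad\text{and covariance }\ \frac{k_1p(\theta_0)}{k_0^2}H^{-2}.$$

**Proof.** Define the rescaled process

$$X_n(t)=h^2\{F(\theta_0+h^2t)-F(\theta_0)\},$$

and let $\hat t_n=h^{-2}(\hat\theta_n-\theta_0)$. Theorem 2.4 gives $\hat t_n=O_p(1)$. Since $h^2\lambda^{-1}\log n\to0$, Lemma 2.3 gives $X_n(\hat t_n)\ge\sup_{|t|\le\log n}X_n(t)-o_p(1)$.

The derivative of $q\mapsto\psi_\lambda(q)/\lambda$ tends uniformly to one. Hence $k_\lambda\to k$ uniformly, and $h^{-1}\{k_\lambda(y-ht)-k_\lambda(y)\}$ converges boundedly to $-t'\nabla k(y)$ for almost every $y$. Using $nh^{d+6}=1$ and Taylor's formula, we obtain, uniformly on compacta,

$$\mathbb EX_n(t)=h^{-4}\{G(\theta_0+h^2t)-G(\theta_0)\}\longrightarrow\tfrac12k_2\,t'\nabla\Delta p(\theta_0)-\tfrac12k_0\,t'Ht.$$

Dominated convergence gives $\operatorname{Cov}(X_n(s),X_n(t))\to k_1p(\theta_0)\,s't$. The summands of $X_n(t)$ are $O(h^3)$, so Lindeberg's theorem gives convergence of the finite dimensional distributions.

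The summands of $X_n(s)-X_n(t)$ are bounded by $Ch^3|s-t|$, and their variances add up to at most $C|s-t|^2$. By Rosenthal's inequality the centered increment has $2d$-th moment at most $C|s-t|^{2d}$. Kolmogorov's criterion gives tightness on compacta. Thus $X_n$ converges in distribution to

$$X(t)=t'\big(Z+\tfrac12k_2\nabla\Delta p(\theta_0)\big)-\tfrac12k_0\,t'Ht,$$

where $Z$ is centered normal with covariance $k_1p(\theta_0)I$. The limit has a unique maximizer, which has the stated law. The argmax theorem (Theorem 2.7 of Kim and Pollard (1990)) completes the proof. ∎

## 4. LOWER BOUNDS

Now let $K$ be an arbitrary window. We construct two densities with nearby modes and show that, unless $V(K)$ is large, the best position of $K$ is likely to be the same under both. Let $\partial_rK$ be the set of points within distance $r$ of the boundary of $K$. Note that $K\triangle K_t\subset\partial_{|t|}K$.

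Fix a smooth $f\ge0$ with integral $1/3$, supported in $B(0,3)$, which equals $a(5-|x|^2)$ on $B(0,2)$ and is at most $a$ elsewhere, for some $a>0$. Let $\Omega$ be a ball containing $B(0,3)$ and all points within distance one of $K$. Fix a smooth compactly supported $g$ with $0\le g\le a$ and integral $2/3$, and translate it so that it vanishes on $\Omega$. Let $\chi$ be smooth, odd, supported in $B(0,1)$, and equal to $6ay_1$ on $B(0,1/2)$. For small $h>0$ put $r=h^2$ and

$$p_0=f+g,\qquad p_1(x)=p_0(x)+h^3\chi(x/h).$$

Both densities have Hessian $-2aI+O(h)$ on $B(0,2)$. Their modes are $0$ and $(3r,0,\dots,0)$, and both belong to $\mathcal P$ because $M$ is large.

Enumerate the set $\Theta$ of rational points in $B(0,5r)$. For a sample from $p_j$, let $t_j$ be the first element of $\Theta$ that maximizes the count over $\Theta$. Suppose that

$$r_n(K)<r. \tag{4.1}$$

The set of maximizers of $N$ is open, since $K$ is open. So $t_j$ is within $r$ of the mode of $p_j$ with probability at least $3/4$. Under any coupling of the two samples,

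$$\mathbb P\{r\le|t_0-t_1|\le5r\}\ge1/2. \tag{4.2}$$

**Lemma 4.1.** Let $E=\partial_{5r}K$. If (4.1) holds, then $nh^6\operatorname{vol}(E\cap B(0,h))\ge c$. In particular $nh^{d+6}\ge c$.

**Proof.** A point outside $E$ belongs to all or to none of the sets $K_\theta$, $\theta\in\Theta$. So $t_j$ is still determined if each observation outside $E$ is replaced by a dummy symbol. That symbol has probability at least $2/3$. The chi-squared divergence between the two laws of a modified observation is therefore at most $Ch^6\operatorname{vol}(E\cap B(0,h))$. If $n$ times this quantity were small, the modified samples could be coupled to agree with probability greater than $1/2$, contrary to (4.2). ∎

**Theorem 4.2 (Convex windows).** Every window satisfies $r_n(K)\ge cn^{-2/(d+6)}$. Every convex window satisfies $r_n(K)\ge cn^{-2/(d+7)}$.

**Proof.** The first assertion is immediate from Lemma 4.1. If $K$ is convex, then $E\cap B(0,h)$ lies within distance $5r$ of the boundary of the convex set $K\cap B(0,2h)$. Its volume is thus at most $Crh^{d-1}$, and (4.1) implies $nh^{d+7}\ge c$. ∎

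For a rough window the observations in $E$ may well distinguish $p_0$ from $p_1$. We must then use the fact that the estimator maximizes a count.

We first pass to Poisson processes. Let $\mu_j$ have density $np_j$ on $\Omega$, and put $\mu=\min(\mu_0,\mu_1)$ and $\nu_j=\mu_j-\mu$. Then $\nu_0+\nu_1\le\eta\mu$, where $\eta=Ch^3\le1$. Let $Y,Z_0,Z_1$ be independent Poisson processes with intensities $\mu,\nu_0,\nu_1$. Put $N_j=Y+Z_j$, and from now on let $t_j$ be the first maximizer of $N_j(K_\theta)$ in $\Theta$.

The total intensity of $(Y,Z_0,Z_1)$ is $nq$ with $q\le1/2$. Consider instead $n$ independent trials, each producing a point of one of the three types according to $\mu/n,\nu_0/n,\nu_1/n$, or no point. This couples the restrictions to $\Omega$ of the two original samples. At a configuration of $i$ points, its density with respect to the Poisson law is

$$\mathbb P\{\mathrm{Poisson}(n-nq)=n-i\}\big/\mathbb P\{\mathrm{Poisson}(n)=n\},$$

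which is at most $2$ by Stirling's formula. So in the Poisson model (4.1) implies

$$\mathbb P\{r\le|t_0-t_1|\le5r\}\ge1/4. \tag{4.3}$$

Define

$$\hat m=\mu(K_{t_0}\triangle K_{t_1}),\qquad\hat s=(\nu_1-\nu_0)(K_{t_1})-(\nu_1-\nu_0)(K_{t_0}).$$

Whatever the window, $\theta\mapsto(\nu_1-\nu_0)(K_\theta)$ has Lipschitz constant at most $n\int|\nabla(p_1-p_0)|\le Cnh^{d+2}$. Hence

$$\hat s\le\min(S,\eta\hat m),\qquad\text{where }S=Cnh^{d+4}. \tag{4.4}$$

Suppose $V=V(K)$ is finite. The Boolean combinations of three translates of $K$ form a class of VC dimension at most $CV$. Call a Poisson process *typical* if it satisfies (2.1) on this class, with $L=CV\log n\ge\log n$.

In the next two lemmas $\sigma:\Theta\to\Theta$ is a fixed map, which assigns a reference position to each position. We put $A_\theta=K_\theta\triangle K_{\sigma(\theta)}$ and assume that, for some $W\ge L$,

$$\mu_j(A_\theta)\le W\quad\text{for all }\theta\in\Theta\text{ and }j=0,1.$$

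**Lemma 4.3 (Isolation).** Let $\gamma>0$ and $j\in\{0,1\}$, and write $X=N_j$ and $t=t_j$. Except with probability $10\gamma\sqrt{WL}+3/n$,

$$X(K_t)-X(K_\theta)\ge\tfrac12\gamma\,\mu\big(A_t\cap(K_t\triangle K_\theta)\big)-4L\quad\text{for all }\theta\in\Theta. \tag{4.5}$$

**Proof.** We may assume $u=10\gamma\sqrt{WL}<1$. Let $X^-$ be obtained by selecting each point of $X$ independently with probability $\gamma$. Let $X^+$ be an independent Poisson process of intensity $\gamma\mu_j$. Put $A_\theta^+=K_\theta\setminus K_{\sigma(\theta)}$ and $A_\theta^-=K_{\sigma(\theta)}\setminus K_\theta$. Form $X^\theta$ from $X$ by adding the points of $X^+$ in $A_\theta^+$ and deleting the points of $X^-$ in $A_\theta^-$.

For fixed $\theta$, the process $X^\theta$ is Poisson, with the intensity multiplied by $1\pm\gamma$ on $A_\theta^\pm$. Its density $R_\theta$ with respect to the law of $X$ satisfies

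$$\log R_\theta(x)\le\gamma\{(x-\mu_j)(A_\theta^+)-(x-\mu_j)(A_\theta^-)\}.$$

Now use the random index $t$. For every $\theta$,

$$X^t(K_t)-X^t(K_\theta)=X(K_t)-X(K_\theta)+X^+(A_t^+\setminus K_\theta)+X^-(A_t^-\cap K_\theta).$$

No gap has decreased, so $t$ is also the first maximizer for $X^t$. The last two sets partition $A_t\cap(K_t\triangle K_\theta)$.

Let $\mathcal G$ be the set of configurations that satisfy (4.5) at their own first maximizer. With probability at least $1-3/n$, all of $X,X^+,X^-$ are typical. In that case $X^t\in\mathcal G$ and

$$\log R_t(X^t)\le\gamma\{2\sqrt{WL}+2L+2\gamma W+4L\}\le u.$$

Let $\mathcal G_\theta$ be the part of $\mathcal G$ with first maximizer $\theta$. These parts are disjoint, so

$$1-\frac3n\le\sum_\theta\mathbb P\{X^\theta\in\mathcal G_\theta,\ R_\theta(X^\theta)\le e^u\}\le e^u\sum_\theta\mathbb P\{X\in\mathcal G_\theta\}=e^u\,\mathbb P\{X\in\mathcal G\}.$$

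The assertion follows. ∎

**Lemma 4.4 (Stability).** Let $\mathcal A$ be the event $\sigma(t_0)=\sigma(t_1)$. For all $m,s>0$,

(i) $\mathbb P\{\mathcal A,\ t_0\ne t_1\}\le C\eta W+C/n$;

(ii) $\displaystyle\mathbb P\{\mathcal A,\ \hat m\ge m,\ \hat s\le s\}\le C\frac{\sqrt{WL}}m\Big(s+L+\eta\sqrt{WL}+\sqrt{\eta W\log n}\Big)+\frac Cn.$

**Proof.** Let $f_j$ be the indicator of $K_{t_j}$ minus that of $K_{\sigma(t_j)}$. It is determined by $N_j$. Put $b=L+\eta\sqrt{WL}+\sqrt{\eta W\log n}$. We claim that, for $i,j\in\{0,1\}$,

$$\mathbb P\{Z_i|f_j|>0\}\le4\eta W+1/n,\qquad\mathbb P\{|(Z_i-\nu_i)f_j|>Cb\}\le C/n. \tag{4.6}$$

If $i\ne j$, then $Z_i$ is independent of $f_j$ and $\nu_i|f_j|\le\eta W$. So (4.6) follows from the inequalities of Markov and Bernstein.

If $i=j$, split $Y$ into independent Poisson processes $Y'$ and $Y''$, where $Y'$ has intensity $(\eta^{-1}-1)\nu_j$. Then $\tilde Z=Y'+Z_j$ has intensity $\nu_j/\eta\le\mu$. The pair $(\tilde Z,Y'')$ determines $f_j$. Given this pair, $Z_j$ selects each point of $\tilde Z$ independently with probability $\eta$. If $\tilde Z$ is typical, then

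$$\tilde Z|f_j|\le4W,\qquad|\eta\tilde Zf_j-\nu_jf_j|\le4\eta\sqrt{WL}.$$

The same two inequalities, applied conditionally, give (4.6).

On $\mathcal A$, the sum of the two gaps is

$$\Gamma=\{N_0(K_{t_0})-N_0(K_{t_1})\}+\{N_1(K_{t_1})-N_1(K_{t_0})\}=(Z_1-Z_0)(f_1-f_0).$$

Both gaps are nonnegative. If $t_0\ne t_1$, one of them is positive, because both maximizers are the first in the same enumeration. Then some $Z_i|f_j|$ is positive, which proves (i).

By (4.6), $\Gamma\le\hat s+Cb$ on $\mathcal A$, except with probability $C/n$. Also $K_{t_0}\triangle K_{t_1}\subset A_{t_0}\cup A_{t_1}$ on $\mathcal A$. Applying Lemma 4.3 to both processes gives $\Gamma\ge\frac12\gamma\hat m-8L$ on $\mathcal A$, except with probability $20\gamma\sqrt{WL}+6/n$. Take $\gamma$ to be a large constant times $(s+b)/m$. The two bounds on $\Gamma$ are then incompatible when $\hat m\ge m$ and $\hat s\le s$, which proves (ii). ∎

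In Kim and Pollard (1990) and Kim (1994), the envelope of the increments has the same order of size as a single increment. We keep this requirement, but allow the common size to be arbitrary. Call $K$ *$\kappa$-regular*, for sample size $n$, if $K\subset B(0,1)$ and

$$\operatorname{vol}(\partial_{|t|}K)\le\kappa\operatorname{vol}(K\triangle K_t)\quad\text{for }n^{-1}\le|t|\le n^{-2/(d+7)}. \tag{4.7}$$

**Theorem 4.5 (General windows).** Let $K$ be a window with $V=V(K)<\infty$.

(i) For $n\ge n_0(d,M)$ we have $r_n(K)\ge c\,(nV^2\log^2n)^{-2/(d+7)}$.

(ii) If $K$ is $\kappa$-regular and $n\ge n_0(d,M,\kappa)$, then $r_n(K)\ge c_\kappa(n\sqrt{V\log n})^{-2/(d+7)}$, where $c_\kappa>0$ depends only on $d$, $M$ and $\kappa$.

**Proof.** (i) Define $h$ by $nh^{d+7}L^2=\epsilon$, where $\epsilon$ is a small constant, and suppose (4.1) holds. Lemma 4.1 gives $L\le Ch^{-1/2}$.

Let $m_i=2^ih^{-9/4}$ for $i=0,1,\dots$, stopping when $m_i\ge n$. There are $O(\log n)$ indices. Let $\Pi_i$ be a Poisson process of intensity $\mu/m_i$, independent of the data. Let $\sigma_i(\theta)$ be the first element of $\Theta$ whose translate of $K$ contains the same points of $\Pi_i$ as $K_\theta$. If $\Pi_i$ is typical, then $\mu(K_\theta\triangle K_{\sigma_i(\theta)})\le4m_iL$ for all $\theta$. So, given a typical $\Pi_i$, Lemma 4.4 applies to $\sigma_i$ with $W=8m_iL$.

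Let $\hat\imath$ be the least $i$ with $\hat m\le m_i$. Given the data, the event $\sigma_i(t_0)=\sigma_i(t_1)$ has probability $\exp(-\hat m/m_i)$. Therefore

$$\mathbb P\{t_0\ne t_1\}\le e\sum_i\mathbb P\{\sigma_i(t_0)=\sigma_i(t_1),\ t_0\ne t_1,\ \hat\imath=i\}.$$

By Lemma 4.4(i), the term $i=0$ is at most $C\eta m_0L+C/n\le Ch^{1/4}+C/n$. For $i\ge1$, use (4.4) and Lemma 4.4(ii) with $m=m_i/2$ and $s=\min(S,\eta m_i)$. The $i$-th term is at most

$$C\Big(L\min(Sm_i^{-1/2},\eta m_i^{1/2})+L^2m_i^{-1/2}+\eta L^2+\sqrt{\eta L^3\log n}+n^{-1}\Big).$$

The first expression decreases geometrically on both sides of $m_i=S/\eta$. Its sum is at most $CL\sqrt{\eta S}\le C\sqrt\epsilon$. The next three expressions are $O(h^{1/8})$, $O(h^2)$ and $O(h^{3/4}\sqrt{\log n})$. Their sums tend to zero, uniformly in $K$, because $h\le n^{-1/(d+7)}$. Thus $\mathbb P\{t_0\ne t_1\}\le C\sqrt\epsilon+o(1)$, which contradicts (4.3) for small $\epsilon$.

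(ii) Define $h$ by $nh^{d+7}\sqrt L=\epsilon$ and suppose (4.1) holds. Take $\sigma\equiv0$ and $W=Cn\operatorname{vol}(E)$. Lemma 4.1 gives

$$W\ge ch^{-6},\qquad h\sqrt L\le C\epsilon.$$

In particular $W\ge L$. Since $nh^{d+6}\ge c$ and $\epsilon$ is small, the interval $[r,5r]$ lies in the range of (4.7).

A maximal $2r$-separated subset of the boundary of $K$ shows that $\operatorname{vol}(E)\le7^d\operatorname{vol}(\partial_rK)$. Both densities are bounded below on $B(0,2)$. So (4.7) gives $\hat m\ge cW/\kappa$ on the event in (4.3). Lemma 4.4(ii) with $s=S$ now yields

$$\frac14\le C\kappa\Big(S\sqrt{L/W}+\sqrt{L^3/W}+\eta L+\sqrt{\eta L\log n}\Big)+\frac Cn\le C\kappa(\epsilon+\epsilon^3)+o(1).$$

This is false when $\epsilon$ is small in terms of $\kappa$. ∎

## 5. APPLICATION

To match the upper and lower bounds, it remains to check that serrated balls are regular.

**Lemma 5.1.** There are constants $v_0$ and $\kappa_0$ such that the serrated ball (2.3) is $\kappa_0$-regular whenever $v\ge v_0$.

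**Proof.** Let $t$ be in the range of (4.7) and put $\tau=t/h$. Since $n^{-2/(d+7)}\le h^2v^{1/4}$, we have $n^{-1}\le|\tau|\le wv^{-3/4}$. Hence $\operatorname{vol}(\partial_{|t|}K)\le Ch^dw$.

The shell $\{1+w/3\le|y|\le1+2w/3\}$ contains disjoint cubes of side $cw$ and total volume at least $cw$. For $d\ge2$ they can be chosen so that $|y_1|,|y_2|\ge1/4$ on each. If $v_0$ is large, Lemma 2.2(i) applies to each cube with $\delta=1/4$ and a small fixed $\zeta$. It shows that $U(y)>3/4$ and $U(y-\tau)\le1/4$ on at least $1/32$ of the cube. Since $|\tau|\le w/12$, each such $y$ has $hy\in K\setminus K_t$. Thus $\operatorname{vol}(K\triangle K_t)\ge ch^dw$. ∎

**Theorem 5.2 (Optimal rate for a given VC dimension).** (i) Fix $\kappa\ge\kappa_0$, and let $R_n(V)$ be the infimum of $r_n(K)$ over $\kappa$-regular windows with $V(K)\le V$. For large $n$ and all $V\ge C\log^2n$,

$$c_\kappa\max\Big\{\big(n\sqrt{V\log n}\big)^{-\frac2{d+7}},\,n^{-\frac2{d+6}}\Big\}\le R_n(V)\le C\max\Big\{\Big(\frac{n\sqrt V}{\log n}\Big)^{-\frac2{d+7}},\,n^{-\frac2{d+6}}\Big\}.$$

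(ii) Let $V_n\ge1$. There exist windows $K_n$, regular or not, with $V(K_n)\le V_n$ and $r_n(K_n)=O(n^{-2/(d+7)-\epsilon})$ for some $\epsilon>0$ and all large $n$, if and only if $\liminf\log V_n/\log n>0$.

**Proof.** The lower bound in (i) follows from Theorems 4.2 and 4.5(ii). For the upper bound take

$$v=\min\{c\sqrt V/\log n,\ n^{1/(d+6)}\},\qquad\ell=v^2\log^2n,$$

and apply (2.2), Lemma 5.1 and Theorem 2.4. This also proves sufficiency in (ii). Necessity follows from Theorem 4.5(i). ∎

In particular, the VC dimension that a regular window needs for the minimax rate is $n^{2/(d+6)}$, up to logarithmic factors.

**Example 5.3.** Example 4.2 of Kim (1994) concerns a density in the plane whose Taylor polynomial at the mode $0$ is $c_0-c_2(x^2+y^2)+c_3(x^3+y^3)$. The best disc gives the rate $n^{-2/9}$, with a limit determined by the maximizer of a gaussian field with parabolic drift.

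Suppose the density belongs to $\mathcal P$, and use the serrated disc (3.1). Here $k_0=7\pi/3$, $k_1=3\pi/2$ and $k_2=31\pi/20$, while $H=2c_2I$ and $\nabla\Delta p(0)=6c_3(1,1)$. By Theorem 3.1, $n^{1/4}\hat\theta_n$ is asymptotically normal with

$$\text{mean }\ \frac{279\,c_3}{280\,c_2}(1,1)\qquad\text{and covariance }\ \frac{27\,c_0}{392\,\pi c_2^2}\,I.$$

**Example 5.4.** The teeth in Example 5.3 are far too fine for practical use, and the lower bounds show that some such complexity is unavoidable. Let $K_n$ be any polygon in the plane, convex or not, with $J_n$ edges. Then $V(K_n)\le C\log J_n$, and Theorem 4.5(i) gives

$$r_n(K_n)\ge c\,n^{-2/9}(\log J_n\,\log n)^{-4/9}.$$

Polygons with polynomially many edges can therefore improve on the disc by at most a logarithmic factor. A polygon that attains the minimax rate $n^{-1/4}$ must have at least $\exp(c'n^{1/16}/\log n)$ edges, for some $c'>0$.
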